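\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}[0,\infty)}
\newcommand{\bS}{\bar S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{$J_1$ convergence up to a coboundary for absolutely regular and $\rho$-mixing sequences attracted to stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For heavy-tailed moving averages of finite order, the failure of the functional limit theorem in the Skorohod $J_1$ topology is caused by a coboundary. We ask how general this is. Suppose that the sums of a strictly stationary sequence, with regular norming constants, converge in distribution to an $\alpha$-stable law, $0<\alpha\le2$. We show that adding a suitable coboundary gives $J_1$ convergence if the sequence is absolutely regular, at any rate, or if it has a finite moment of some positive order and $\rho(n)=o(1/\log\log n)$. For $\alpha<2$ this rate is optimal, even among sequences whose partial sums converge in the $M_1$ topology. For $\alpha=2$ it cannot be replaced by any monotone rate that is not $O(1/\log\log n)$.
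\end{abstract}

\begin{keyword}
L\'evy stable processes\sep functional limit theorem\sep Skorohod topologies\sep coboundary\sep absolute regularity\sep $\rho$-mixing
\MSC 60F17\sep 60G10\sep 60G52
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $Z_j=\sum_k a_k\xi_{j-k}$ be a linear process with summable coefficients, and suppose that its innovations satisfy
\begin{equation}\label{e:j1}
\frac1{b_n}\sum_{j=1}^{[nt]}(\xi_j-c_n)\overset{J_1}{\Longrightarrow}X(t),
\end{equation}
where $X$ is an $\alpha$-stable L\'evy process and the arrow denotes weak convergence in $\D$ with the indicated Skorohod topology. When $\alpha<2$, the $Z_j$ do not inherit this property. For i.i.d.\ innovations and a finite filter, two nonzero coefficients already rule out $J_1$ convergence \citep{at92}. The usual remedy is a weaker topology. \cite{tk10a} obtains $M_1$ convergence for nonnegative coefficients and dependent innovations, among them $\rho$-mixing innovations with $\sum_i\rho(2^i)<\infty$. Coefficients of both signs have been treated in the $M_2$ topology \citep{bk14,kr20} and in the $S$ topology \citep{bjl16}. For regularly varying stationary sequences with clusters of large values, \cite{bks12} use the $M_1$ topology and \cite{bps18} enlarge the path space. In this paper we keep the $J_1$ topology and ask what has to be removed from the sequence.

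For a filter $a_0,\dots,a_m$ with sum $A$, the answer is the decomposition used by \cite{ps92}:
\[
Z_j+g_j-g_{j-1}=A\xi_j,\qquad\text{where}\quad g_j=\sum_{k=0}^{m-1}(a_{k+1}+\dots+a_m)\xi_{j-k}.
\]
We call $g_j-g_{j-1}$ a \emph{coboundary} whenever $\{(Z_j,g_j)\colon j\in\Z\}$ is strictly stationary; no integrability is required. A coboundary telescopes, so it has no effect on the finite dimensional limits of the partial sum processes, although it may destroy tightness. Thus, for these moving averages, a coboundary is the only obstacle to $J_1$ convergence. Is the same true of a mixing sequence that comes with no innovations and no filter, and of which we know only that its sums have a stable limit?

From now on $\{Z_j\colon j\in\Z\}$ is a strictly stationary sequence, and $S_k$, $k\in\Z$, is defined by $S_0=0$ and $S_k-S_{k-1}=Z_k$. We assume that
\begin{equation}\label{e:clt}
\frac{S_n-nc_n}{b_n}\overset{d}{\longrightarrow}X(1)\quad\text{in }\mathbb{R},
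\end{equation}
where $X$ is a nondegenerate $\alpha$-stable L\'evy process, $\alpha\in(0,2]$, and where the constants $b_n>0$ and $c_n$ are regular in the following sense:
\begin{equation}\label{e:bc}
b_n\text{ is regularly varying with index }1/\alpha,\qquad
\lim_{\delta\to0}\limsup_{n\to\infty}\max_{1\le k\le\delta n}\frac{k|c_k-c_n|}{b_n}=0.
\end{equation}
Let $\F_k=\sigma(Z_j\colon j\le k)$ and $\F^k=\sigma(Z_j\colon j\ge k)$, and put
\[
\beta(n)=\E\sup_{B\in\F^n}|\Pr(B|\F_0)-\Pr(B)|,\qquad
\rho(n)=\sup\{|\mathrm{corr}(f,f')|\colon f\in L^2(\F_0),\,f'\in L^2(\F^n)\}.
\]
The sequence is \emph{absolutely regular} if $\beta(n)\to0$ and \emph{$\rho$-mixing} if $\rho(n)\to0$. Our first result answers the question in the affirmative for two classes of sequences.

\begin{theorem}\label{t:main}
Let $\{Z_j\colon j\in\Z\}$ be strictly stationary and satisfy \eqref{e:clt} and \eqref{e:bc}. Assume that either
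\begin{enumerate}
\item[(a)] $\beta(n)\to0$, or
\item[(b)] $\rho(n)=o(1/\log\log n)$ and $\E|Z_1|^r<\infty$ for some $r>0$.
\end{enumerate}
Then for every $\eta>0$ there is a measurable function $g$ such that the variables $g_j=g(Z_j,Z_{j-1},\dots)$ satisfy $\Pr(g_0\ne0)<\eta$, and \eqref{e:j1} holds for
\[
\xi_j=Z_j+g_j-g_{j-1}
\]
with the same $b_n$, $c_n$, and $X$.
\end{theorem}

\begin{remark}
The second condition in \eqref{e:bc} is void when $c_n$ is constant. Both conditions hold whenever some i.i.d.\ sequence satisfies \eqref{e:j1} with the constants $b_n,c_n$. Regular variation is then classical, and $k(c_k-c_n)/b_n$ is the difference of $b_n^{-1}\sum_{j\le k}(\xi_j-c_n)$ and $b_n^{-1}\sum_{j\le k}(\xi_j-c_k)$, both of which are small in probability when $k/n$ is small.
\end{remark}

Case (a) involves no mixing rate, no assumption on the law of $Z_1$, and no condition on clusters or on small values. By contrast, $J_1$ convergence of the uncorrected sums of a strongly mixing sequence with regularly varying tails, under the i.i.d.\ normalization and to the i.i.d.\ limit, requires that large values do not cluster \citep{tk10b}. For $\alpha=2$, corrections by coboundaries go back to \cite{go69}, who used projective conditions. \cite{he83} showed that for $\varphi$-mixing sequences with at least linear growth of the variance the central limit theorem implies the invariance principle. \cite{gv14}, following an idea of \cite{vs00}, disproved this for absolutely regular sequences by adding a coboundary to an i.i.d.\ sequence. Theorem~\ref{t:main} shows that a coboundary is responsible for every absolutely regular counterexample.

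The rate in (b) is much slower than $\sum_i\rho(2^i)<\infty$, which forces $\rho(n)=o(1/\log n)$. Our second result shows that some rate is needed, and that for $\alpha<2$ the rate in (b) is exactly the right one.

\begin{theorem}\label{t:sharp}
Let $\alpha\in(0,2]$, and let $R(n)>0$ be a nonincreasing sequence such that
\[
\limsup_{n\to\infty}R(n)\log\log n>0\quad\text{if }\alpha<2,\qquad
\limsup_{n\to\infty}R(n)\log\log n=\infty\quad\text{if }\alpha=2.
\]
There is a strictly stationary $\rho$-mixing sequence $\{Z_j\colon j\in\Z\}$ with the following properties:
\begin{enumerate}
\item[(i)] $\rho(n)\le R(n)$ for all $n\ge1$, and $\E|Z_1|^r<\infty$ for $0<r<\alpha$;
\item[(ii)] \eqref{e:clt} and \eqref{e:bc} hold with $c_n=0$;
\item[(iii)] there is no coboundary for which $b_n^{-1}\sum_{j=1}^{[nt]}(Z_j+g_j-g_{j-1})$ converges weakly in the $J_1$ topology.
\end{enumerate}
If $\alpha<2$, then in addition $Z_1$ is symmetric, $x^\alpha\Pr(|Z_1|>x)$ has a positive finite limit as $x\to\infty$, and $b_n^{-1}S_{[nt]}\overset{M_1}{\Longrightarrow}X(t)$.
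\end{theorem}

In particular, absolute regularity cannot be replaced in Theorem~\ref{t:main} by $\rho$-mixing or by strong mixing. The two theorems are proved in Sections~\ref{s:main} and~\ref{s:sharp}.

We now return to linear processes, which need not be mixing themselves. The next result places no restriction on the signs of the coefficients, and it asks only for a one dimensional limit theorem for the innovations.

\begin{corollary}\label{c:lin}
Let $\{\zeta_j\colon j\in\Z\}$ satisfy the assumptions of Theorem~\ref{t:main}. Let $\sum_k|a_k|<\infty$ and $A=\sum_ka_k$. Suppose that $Z_j=\sum_{k\in\Z}a_k\zeta_{j-k}$ converges a.s.\ and that, for all $\eps,T>0$,
\begin{equation}\label{e:appr}
\lim_{m\to\infty}\limsup_{n\to\infty}\Pr\Bigl(\max_{1\le l\le nT}\Bigl|\sum_{j=1}^l\sum_{|k|>m}a_k(\zeta_{j-k}-c_n)\Bigr|>\eps b_n\Bigr)=0.
\end{equation}
Then there is a coboundary such that
\[
\frac1{b_n}\sum_{j=1}^{[nt]}(Z_j+g_j-g_{j-1}-Ac_n)\overset{J_1}{\Longrightarrow}AX(t).
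\]
\end{corollary}

By Lemma~2 of \cite{tk10a}, condition \eqref{e:appr} holds under the following assumptions: the function $x\mapsto\E(\zeta_1^2I(|\zeta_1|\le x))$ is regularly varying with index $2-\alpha$ and is $O(b_n^2/n)$ at $x=b_n$; the series $\sum_k|a_k|^r$ converges for some $r\in(0,1]$ with $r<\alpha$; and
\[
\E\max_{1\le l\le n}\Bigl|\sum_{j=1}^l\bigl(\zeta_jI(|\zeta_j|\le b_n)-c_n\bigr)\Bigr|=O(b_n).
\]

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

We write $\bS_k=(S_k-kc_n)/b_n$, suppressing the dependence on $n$. The letter $C$ denotes constants that do not depend on $n$. We begin with the finite dimensional distributions.

\begin{lemma}\label{l:fdd}
Assume \eqref{e:clt} and \eqref{e:bc}. Then
\begin{equation}\label{e:small}
\lim_{\delta\to0}\limsup_{n\to\infty}\max_{0\le k\le\delta n}\Pr(|\bS_k|>\eps)=0\quad\text{for all }\eps>0.
\end{equation}
If also $\beta(n)\to0$ or $\rho(n)\to0$, then the finite dimensional distributions of $\bS_{[nt]}$ converge to those of $X$.
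\end{lemma}

\begin{proof}
We have
\begin{equation}\label{e:id}
\bS_k=\frac{b_k}{b_n}\cdot\frac{S_k-kc_k}{b_k}+\frac{k(c_k-c_n)}{b_n},\qquad
\lim_{n\to\infty}\max_{1\le k\le\delta n}\frac{b_k}{b_n}=\delta^{1/\alpha}.
\end{equation}
This gives \eqref{e:small}. It also shows that the family $\{\bS_k\colon 0\le k\le\delta n,\ n\ge1\}$ is tight for small $\delta$, and hence, by stationarity, for every $\delta$.

Fix an integer $q\ge1$. By \eqref{e:small}, deleting $[\sqrt n]$ terms from each of the blocks $((i-1)n/q,in/q]$ changes the normalized block sums by $o(1)$ in probability. Mixing therefore makes these sums asymptotically independent and identically distributed. Every subsequential limit law of $\bS_{[n/q]}$ is then a $q$th convolution root of the law of $X(1)$. The characteristic function of $X(1)$ has no zeros, so this root is the law of $X(1/q)$. We obtain convergence at rational times, and \eqref{e:small} extends it to all times.
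\end{proof}

The coboundary will be obtained by observing the partial sums only at selected times. A random set $V\subset\Z$ is \emph{stationary} if $\{(Z_j,I(j\in V))\colon j\in\Z\}$ is strictly stationary. For such a set let $\tau_k=\max\{j\in V\colon j\le k\}$. By the ergodic theorem, $V$ has positive density on both half-lines a.s.\ on $\{V\neq\emptyset\}$. Consequently,
\begin{equation}\label{e:gaps}
\max_{0\le k\le n}(k-\tau_k)=o(n)\quad\text{a.s.\ on }\{V\ne\emptyset\}.
\end{equation}
Define, with $\max\emptyset=0$,
\[
\omega_n(V,\delta,T)=\max\bigl\{|\bS_t-\bS_s|\wedge|\bS_u-\bS_t|\colon s,t,u\in V\cap[0,nT],\ s\le t\le u\le s+\delta n\bigr\}.
\]
We say that a stationary set $V$ is \emph{admissible} if
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(\omega_n(V,\delta,T)>\eps)=0\quad\text{for all }\eps,T>0.
\]
By stationarity, $[0,nT]$ may be replaced here by any of its integer translates.

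\begin{lemma}\label{l:red}
Assume \eqref{e:bc}.
\begin{enumerate}
\item[(i)] Suppose that the finite dimensional distributions of $\bS_{[nt]}$ converge to those of a L\'evy process $X$, and that $V$ is admissible and a.s.\ nonempty. Put $c_0=0$ and
\begin{equation}\label{e:g}
g_k=S_{\tau_k}-S_k+(k-\tau_k)c_{k-\tau_k}.
\end{equation}
Then $\xi_j=Z_j+g_j-g_{j-1}$ satisfies \eqref{e:j1}.
\item[(ii)] If $b_n^{-1}\sum_{j=1}^{[nt]}(Z_j+g_j-g_{j-1}-c_n)$ converges weakly in the $J_1$ topology for some coboundary, then $\{j\colon|g_j|\le K\}$ is admissible for every $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the process under consideration is $W_n(t)=\bS_{[nt]}+(g_{[nt]}-g_0)/b_n$. Let $w''(W_n,\delta,T)$ be the supremum of $|W_n(t)-W_n(s)|\wedge|W_n(u)-W_n(t)|$ over $0\le s\le t\le u\le T$ with $u-s\le\delta$. Consider the condition
\begin{equation}\label{e:w}
\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(w''(W_n,\delta,T)>\eps)=0\quad\text{for all }\eps,T>0.
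\end{equation}
It is necessary for $J_1$ convergence, and (ii) follows because $(K+|g_0|)/b_n\to0$.

In (i), the sequence \eqref{e:g} is jointly stationary with $\{Z_j\}$. Hence $(g_{[nt]}-g_0)/b_n\to0$ in probability for each $t$, and the finite dimensional distributions of $W_n$ converge to those of $X$. With $k=[nt]$ we also have
\[
W_n(t)=\bS_{\tau_k}+\frac{(k-\tau_k)(c_{k-\tau_k}-c_n)}{b_n}-\frac{g_0}{b_n}.
\]
By \eqref{e:bc} and \eqref{e:gaps}, the last two terms tend to zero a.s., uniformly for $t\le T$. The map $k\mapsto\tau_k$ is nondecreasing and takes values in $V$, so \eqref{e:gaps} and admissibility give \eqref{e:w}. Since $X$ has no fixed discontinuities, Theorem~15.4 of \cite{bi68} yields $J_1$ convergence on every interval $[0,T]$.
\end{proof}

For an event $G=\{(Z_0,Z_{-1},\dots)\in B\}$ in $\F_0$, let $V_G=\{j\colon(Z_j,Z_{j-1},\dots)\in B\}$. Our task is to find $G$ of probability close to one for which $V_G$ is admissible. In case (a) we use Ottaviani's argument, restricted to stopping times with values in $V_G$.

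\begin{lemma}\label{l:quenched}
Assume \eqref{e:bc} and
\begin{equation}\label{e:q}
\lim_{K\to\infty}\sup_{k\ge1}\Pr(|S_k-kc_k|>Kb_k\,|\,\F_0)=0\quad\text{a.s.}
\end{equation}
Then for every $\eta>0$ there is $G\in\F_0$ such that $\Pr(G)>1-\eta$ and $V_G$ is admissible. Condition \eqref{e:q} follows from \eqref{e:clt} and \eqref{e:bc} when $\beta(n)\to0$.
\end{lemma}

\begin{proof}
By Egorov's theorem, the convergence in \eqref{e:q} is uniform on some $G\in\F_0$ with $\Pr(G)>1-\eta$. Fix $\eps,T>0$ and let
\[
p_n(\delta)=\max_{0\le k\le\delta n}\operatorname*{ess\,sup}_G\Pr(|\bS_k|>\eps\,|\,\F_0).
\]
From \eqref{e:bc} and \eqref{e:id} we get $\lim_{\delta\to0}\limsup_np_n(\delta)=0$. Define stopping times, possibly infinite, by
\[
\sigma_0=\inf\{t\in V_G\colon t\ge0\},\qquad
\sigma_{i+1}=\inf\{t\in V_G\colon t>\sigma_i,\ |\bS_t-\bS_{\sigma_i}|>2\eps\}.
\]
Let $m=[\delta n]$. If $\sigma_{i+1}\le\sigma_i+m<\infty$, then $\bS_{\sigma_i+m}$ differs by more than $\eps$ from $\bS_{\sigma_i}$ or from $\bS_{\sigma_{i+1}}$. Both times belong to $V_G$. Conditioning on $\F_{\sigma_i}$ in the first case and on $\F_{\sigma_{i+1}}$ in the second, we obtain
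\begin{equation}\label{e:ott}
\Pr(\sigma_{i+1}-\sigma_i\le\delta n\,|\,\F_{\sigma_i})\le2p_n(\delta)\quad\text{on }\{\sigma_i<\infty\}.
\end{equation}
Choose $\delta_0$ such that $2p_n(\delta_0)\le1/2$ for large $n$, and let $\Gamma_n$ be the number of indices $i$ with $\sigma_i\le nT$. At most $T/\delta_0+1$ of these indices have $\sigma_{i+1}-\sigma_i>\delta_0n$. Thus \eqref{e:ott} gives $\E\Gamma_n\le2(T/\delta_0+1)$ for large $n$.

If $0\le s<t$ belong to $V_G$ and $|\bS_t-\bS_s|>4\eps$, then $(s,t]$ contains one of the $\sigma_i$. Therefore
\[
\Pr(\omega_n(V_G,\delta,T)>4\eps)\le\sum_{i\ge0}\Pr(\sigma_i\le nT,\ \sigma_{i+1}-\sigma_i\le\delta n)\le2p_n(\delta)\E\Gamma_n,
\]
and $V_G$ is admissible.

For the last assertion, take a regular conditional distribution of the sequence given $\F_0$ and put $\beta_l=\sup_{B\in\F^l}|\Pr(B|\F_0)-\Pr(B)|$. These variables decrease in $l$ and have mean $\beta(l)$, so $\beta_l\to0$ a.s. For $k>l$, the conditional probability in \eqref{e:q} is at most
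\[
\Pr(|S_l|>Kb_k/2\,|\,\F_0)+\Pr(|S_k-S_l-kc_k|>Kb_k/2)+\beta_l.
\]
By \eqref{e:clt} and $\inf_kb_k>0$, the first two terms tend to zero as $K\to\infty$, uniformly in $k$. The finitely many $k\le l$ do not affect the limit in \eqref{e:q}, which is thus at most $\beta_l$ for every $l$.
\end{proof}

Case (b) takes three steps: a maximal inequality, tightness along a grid whose mesh is $n$ divided by a power of $\log n$, and a Borel--Cantelli argument for the times between the grid points. The first step uses the dyadic method of \cite{pu05}.

\begin{lemma}\label{l:max}
Let $U_1,U_2,\dots$ be identically distributed, centered, square integrable, and adapted to a filtration $\{\G_k\colon k\ge0\}$. Suppose that, for every $k\ge0$, the maximal correlation between $\G_k$ and $\sigma(U_i\colon i>k)$ is at most $\rho$. Then, for all integers $d\ge0$,
\[
\Bigl\|\max_{k\le2^d}\Bigl|\sum_{i=1}^k\E(U_i|\G_{i-1})\Bigr|\Bigr\|_2\le(3d+1)\rho\,(2+2\rho)^{d/2}\|U_1\|_2.
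\]
\end{lemma}

\begin{proof}
By induction, a sum of $2^p$ consecutive $U_i$ has norm at most $(2+2\rho)^{p/2}\|U_1\|_2$. Hence the variables
\[
Q_{p,k}=\E\bigl(U_{(k-1)2^p+1}+\dots+U_{k2^p}\,\big|\,\G_{(k-1)2^p}\bigr)
\]
have norm at most $q_p=\rho(2+2\rho)^{p/2}\|U_1\|_2$. Let $Q_p^*=\max_{k\le2^{d-p}}|Q_{p,1}+\dots+Q_{p,k}|$. For fixed $p$,
\[
Q_{p,2k-1}+Q_{p,2k}-Q_{p+1,k}=Q_{p,2k}-\E(Q_{p,2k}|\G_{(k-1)2^{p+1}}),\quad k\ge1,
\]
are martingale differences of norm at most $q_p$. We apply Doob's inequality to their sums and bound the possible unpaired term by $(\sum_kQ_{p,2k-1}^2)^{1/2}$. For $p<d$ this gives
\[
\|Q_p^*\|_2\le\|Q_{p+1}^*\|_2+3\cdot2^{(d-p)/2}q_p\le\|Q_{p+1}^*\|_2+3q_d.
\]
Since $\|Q_d^*\|_2\le q_d$, we conclude that $\|Q_0^*\|_2\le(3d+1)q_d$.
\end{proof}

We need gaps that are long enough for mixing and short enough to be neglected. By \eqref{e:bc}, there is $\delta\in(0,1)$ such that $|c_n-c_{[\delta n]}|\le Cb_n/n$ for large $n$. Iterating this bound gives $|c_n|\le C\log n\max_{k\le n}b_k/k$, and so $|c_n|/b_n=O(n^{-1/3})$, because $1/\alpha\ge1/2$. In (b) we may assume that $r\le1$. Put $\gamma=r/7$ and $l=[n^\gamma]$. Then $l|c_n|/b_n=o(n^{-\gamma})$ and $\E|S_l|^r\le l\E|Z_1|^r$, so Markov's inequality yields
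\begin{equation}\label{e:l}
\Pr(|\bS_l|>n^{-\gamma})=O(n^{2\gamma}b_n^{-r})=O(n^{-\gamma}).
\end{equation}

\begin{lemma}\label{l:grid}
Assume \eqref{e:clt}, \eqref{e:bc}, and (b). Let $w=w_n$ be positive integers such that $N=n/w\to\infty$ and $N\le(\log n)^4$ for large $n$. Then
\begin{equation}\label{e:tail}
\max_{0\le k\le3w}\Pr(|\bS_k|>\eps)=O(1/N)\quad\text{for every }\eps>0,
\end{equation}
and the processes $t\mapsto\bS_{w[Nt]}$ are tight in the $J_1$ topology.
\end{lemma}

\begin{proof}
Let $Y_k=\bS_{kw}-\bS_{(k-1)w+l}$ and $\G_k=\F_{kw}$. The maximal correlation between $\G_k$ and $\sigma(Y_i\colon i>k)$ is at most $\rho=\rho(l)$. Since $\log\log l\sim\log\log n$, assumption (b) gives
\begin{equation}\label{e:rho}
\rho\log N\to0.
\end{equation}
Moreover, by \eqref{e:l},
\begin{equation}\label{e:Y}
\max_{k\le TN}|\bS_{kw}-(Y_1+\dots+Y_k)|\to0\quad\text{in probability, for every }T>0.
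\end{equation}

We first estimate the law of $Y_1$. Let $\varphi_p$ be the characteristic function of $Y_1+\dots+Y_{2^p}$. Fix $z\in[0,1]$ and put $u_p=1-|\varphi_p(z)|$. By \eqref{e:small} and \eqref{e:Y}, there is $\delta>0$ such that, for large $n$, we have $u_p\le1/4$ for all $z\in[0,1]$ whenever $2^p\le\delta N$. Let $d$ be the largest such $p$. The correlation inequality extends to complex variables and gives $|\varphi_{p+1}-\varphi_p^2|\le\rho(1-|\varphi_p|^2)$. Hence
\[
u_{p+1}\ge2(1-\rho)(1-u_p/2)u_p.
\]
For large $n$ we have $\rho\le1/7$ and, by \eqref{e:rho}, $d\rho\le1/4$. Then $u_{p+1}\ge3u_p/2$ for $p<d$, so that $\sum_{p<d}u_p\le2u_d\le1/2$. Using the recursion once more, we get
\[
\frac14\ge u_d\ge2^du_0\Bigl(1-d\rho-\frac12\sum_{p<d}u_p\Bigr)\ge2^{d-1}u_0.
\]
Thus $1-|\varphi_0(z)|^2\le2/(\delta N)$ on $[0,1]$. Integration over $z$ shows that $\E(1\wedge(Y_1-Y_1')^2)\le C/N$, where $Y_1'$ is an independent copy of $Y_1$. If $m_n$ is a median of $Y_1$, the symmetrization inequality gives
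\begin{equation}\label{e:v}
\E\bigl(1\wedge(Y_1-m_n)^2\bigr)\le C/N.
\end{equation}
Since $Y_1\to0$ in probability, $m_n\to0$. From \eqref{e:v} and \eqref{e:l} we obtain $\Pr(|\bS_w|>\eps)=O(1/N)$. The same argument applies to every sequence $w_n'\in[w_n,4w_n]$, so this bound is uniform over that range. Writing $\bS_k=\bS_{k+w}-(\bS_{k+w}-\bS_k)$ proves \eqref{e:tail}.

We turn to tightness. Let $h_k=(Y_k-m_n)I(|Y_k-m_n|\le1)$ and $v_k=1\wedge(Y_k-m_n)^2$. By \eqref{e:v}, both have second moment $O(1/N)$. Lemma~\ref{l:max} and \eqref{e:rho} then show that, for every $T$,
\begin{equation}\label{e:comp}
\max_{k\le TN}\Bigl|\sum_{i=1}^k\E(h_i|\G_{i-1})-k\E h_1\Bigr|+
\max_{k\le TN}\Bigl|\sum_{i=1}^k\E(v_i|\G_{i-1})-k\E v_1\Bigr|\to0\quad\text{in }L^2.
\end{equation}
Consequently,
\begin{equation}\label{e:dec}
Y_1+\dots+Y_k=k(m_n+\E h_1)+M_k+L_k+o(1)
\end{equation}
in probability, uniformly for $k\le TN$. Here $M_k=\sum_{i\le k}(h_i-\E(h_i|\G_{i-1}))$ is a martingale and $L_k=\sum_{i\le k}(Y_i-m_n-h_i)$. For stopping times $\sigma\le\sigma'\le\min\{\sigma+\delta N,TN\}$, relations \eqref{e:v} and \eqref{e:comp} give
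\begin{equation}\label{e:ald}
\E(M_{\sigma'}-M_\sigma)^2+\Pr(L_{\sigma'}\ne L_\sigma)\le\E\sum_{\sigma<i\le\sigma'}\E(v_i|\G_{i-1})\le C\delta+o(1),
\end{equation}
where now $\delta>0$ is arbitrary and $C$ does not depend on it.

Take $\sigma=0$ and $\sigma'=k=[\delta N]$ with $\delta$ small. By \eqref{e:small}, \eqref{e:Y}, and \eqref{e:ald}, for large $n$ there is an event of positive probability on which every random term in \eqref{e:dec} has absolute value at most one. Therefore $m_n+\E h_1=O(1/N)$.

It now follows from \eqref{e:dec} and \eqref{e:ald} that the increments of $t\mapsto Y_1+\dots+Y_{[Nt]}$ over intervals of vanishing length, started at bounded stopping times, tend to zero in probability. The one dimensional distributions are tight, by \eqref{e:Y} and the proof of Lemma~\ref{l:fdd}. These two properties imply $J_1$ tightness \citep[Theorem~1]{al78}, and \eqref{e:Y} transfers it to $\bS_{w[Nt]}$.
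\end{proof}

\begin{lemma}\label{l:good}
Assume \eqref{e:clt}, \eqref{e:bc}, and (b). For every $\eta>0$ there is $G\in\F_0$ such that $\Pr(G)>1-\eta$ and $V_G$ is admissible.
\end{lemma}

\begin{proof}
Let $n_i=i^22^i$. Let $E_i\in\F_0$ be the event that more than $2^i/4$ of the integers $s\in[-3\cdot2^i,0)$ satisfy $|S_s-sc_{n_i}|>b_{n_i}$. Apply \eqref{e:tail} with $w_n=2^i$ for $n_i\le n<n_{i+1}$. Markov's inequality then gives $\Pr(E_i)=O(i^{-2})$. Hence $G=\bigcap_{i\ge i_0}E_i^c$ has probability greater than $1-\eta$ if $i_0$ is large.

We now use a finer grid. Given $n$, choose $w=2^i$ with $w\le n/(\log n)^3<2w$, and let $N=n/w$. Then $3w\le n_i=o(n)$ for large $n$, so \eqref{e:bc} implies $b_{n_i}+3w|c_{n_i}-c_n|=o(b_n)$. Fix $\eps>0$ and $T>1$. For large $n$, every $t\in V_G$ therefore satisfies
\begin{equation}\label{e:most}
|\bS_s-\bS_t|\le\eps\quad\text{for all but at most $w/4$ integers }s\in[t-3w,t].
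\end{equation}
For a multiple $k$ of $w$, consider the events
\begin{align*}
A_k&=\{|\bS_s-\bS_k|>\eps\text{ for at least $w/2$ integers }s\in[k-w,k)\},\\
B_k&=\{|\bS_s-\bS_{k+l}|>\eps\text{ for at least $w/2$ integers }s\in(k+l,k+w]\}.
\end{align*}
By \eqref{e:tail} and Markov's inequality, each has probability $O(1/N)$. Since $A_k\in\F_k$ and $B_k\in\F^{k+l}$,
\[
\Pr(A_k\cap B_k)\le\Pr(A_k)\Pr(B_k)+\rho(l)\sqrt{\Pr(A_k)\Pr(B_k)}=o(1/N).
\]
Together with \eqref{e:l}, this shows that the following holds with probability tending to one: for all multiples $k$ of $w$ in $[0,nT]$, the event $A_k\cap B_k$ fails and $|\bS_{k+l}-\bS_k|\le\eps$.

On this event, let $t\in V_G\cap[n,nT]$ and $k=k(t)=w([t/w]-1)$. Then $[k-w,k+w]\subset[t-3w,t]$, and $l\le w/4$ for large $n$. If $|\bS_t-\bS_k|>3\eps$, then \eqref{e:most} would force both $A_k$ and $B_k$ to occur. We have thus proved that
\[
\max_{t\in V_G\cap[n,nT]}|\bS_t-\bS_{k(t)}|\to0\quad\text{in probability}.
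\]
The map $t\mapsto k(t)$ is nondecreasing and $0\le t-k(t)\le2w=o(n)$. By Lemma~\ref{l:grid}, the processes $\bS_{w[Nt]}$ are $J_1$ tight and so satisfy \eqref{e:w}. It follows that $V_G$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume that $\eta<1$. Take $G$ from Lemma~\ref{l:quenched} in case (a) and from Lemma~\ref{l:good} in case (b). The sequence is ergodic, so $V_G$ is a.s.\ nonempty. Lemma~\ref{l:fdd} and Lemma~\ref{l:red}(i) give \eqref{e:j1}. The variable $g_k$ in \eqref{e:g} is a fixed measurable function of $(Z_k,Z_{k-1},\dots)$, and $g_0=0$ on $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:lin}]
Let $S_k$ and $\bS_k$ refer to the innovations, and let $V$ be the admissible set constructed for them above. Put $A_m=\sum_{|k|\le m}a_k$ and $h_{m,l}=\sum_{|k|\le m}a_k(S_{l-k}-S_l)$. For each $m$ the sequence $h_{m,l}$ is stationary in $l$, and
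\begin{equation}\label{e:lin}
\frac1{b_n}\sum_{j=1}^l(Z_j-Ac_n)=A_m\bS_l+\frac{h_{m,l}-h_{m,0}}{b_n}+\frac1{b_n}\sum_{j=1}^l\sum_{|k|>m}a_k(\zeta_{j-k}-c_n).
\end{equation}
By Lemma~\ref{l:fdd} and \eqref{e:appr}, the finite dimensional distributions of the left side, with $l=[nt]$, converge to those of $AX$.

Choose $K_m$ with $\sum_m\Pr(|h_{m,0}|>K_m)<\Pr(0\in V)$, and let
\[
V'=\{l\in V\colon|h_{m,l}|\le K_m\text{ for all }m\}.
\]
By ergodicity, $V'$ is a.s.\ nonempty. For fixed $m$, the middle term of \eqref{e:lin} tends to zero uniformly on $V'$. The last term is controlled by \eqref{e:appr}, and $|A_m|\le\sum_k|a_k|$. Hence $V'$ is admissible for $\{Z_j\}$ with the centering $Ac_n$, and Lemma~\ref{l:red}(i) applies.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

The examples are variants of the moving average $\xi_k+\theta\xi_{k-1}$ in which each innovation has its own random lag, possibly infinite. Let $\theta\in\{-1,1\}$ and let $\nu$ be a finite symmetric measure on $\mathbb{R}\setminus\{0\}$. Let $p_x=p_{-x}$ be probability laws on $\{1,2,\dots,\infty\}$ that depend measurably on $x$. Let $\Pi$ be a Poisson process of points $(i,x,d)$, with $i\in\Z$, whose intensity $\mu$ is the product of counting measure and $\nu(dx)p_x(d)$. Points are counted with multiplicity. Define the strictly stationary sequence
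\begin{equation}\label{e:Z}
Z_k=\sum_{(i,x,d)\in\Pi}x\bigl(I(i=k)+\theta I(i+d=k)\bigr),\quad k\in\Z.
\end{equation}
Each of these sums has a.s.\ finitely many nonzero terms.

The first part of the next proof reduces maximal correlation to linear functionals. It is a Poisson counterpart of the theorem of \cite{kr60} for Gaussian sequences.

\begin{lemma}\label{l:hilb}
Put $\Lambda_x(d)=p_x(\{d,d+1,\dots,\infty\})$. Let $n\ge1$, and suppose that $p_x(d)\le\kappa\Lambda_x(d)/d$ for all $x$ and all finite $d\ge n$. Then the sequence \eqref{e:Z} has $\rho(n)\le\pi\kappa$.
\end{lemma}

\begin{proof}
Let $H_-$ consist of those functions in $L^2(\mu)$ that depend on a point only through its contribution to $(Z_k)_{k\le0}$ and vanish when this contribution is zero. Define $H_+$ in the same way with $(Z_k)_{k\ge n}$. Let $P_\pm$ be the orthogonal projections onto these closed subspaces.

For square integrable functionals $F,F'$ of $\Pi$ we have \citep[Theorem~1.1]{lp11}
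\[
\mathrm{cov}(F,F')=\sum_{m\ge1}\frac1{m!}\langle T_mF,T_mF'\rangle_{L^2(\mu^m)},
\]
where $T_mF(e_1,\dots,e_m)=\E(D_{e_1}\cdots D_{e_m}F)$ and $D_eF$ is the change in $F$ caused by adding the point $e$. Let $F$ and $F'$ be bounded functions of $(Z_k)_{k\le0}$ and $(Z_k)_{k\ge n}$, respectively. Then $T_mF$ is fixed by $P_-^{\otimes m}$ and $T_mF'$ by $P_+^{\otimes m}$. Since $\|(P_-P_+)^{\otimes m}\|\le\|P_-P_+\|$, the Cauchy--Schwarz inequality gives $\rho(n)\le\|P_-P_+\|$.

Take $f\in H_-$ and $f'\in H_+$. For $s\ge1$, the function $f$ has a common value $f_s(x)$ at the points $(1-s,x,d)$ with $s\le d\le\infty$. For $t\ge n$, the function $f'$ has a common value $f'_t(y)$ at $(t,y,\infty)$ and at the points $(t-d,\theta y,d)$ with $t\le d<\infty$. By the symmetry of $\nu$ and $p$,
\[
\|f\|^2\ge\int\sum_{s\ge1}f_s(x)^2\Lambda_x(s)\,\nu(dx),\qquad
\|f'\|^2\ge\int\sum_{t\ge n}f'_t(\theta x)^2\Lambda_x(t)\,\nu(dx).
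\]
The product $ff'$ vanishes unless $i\le0$ and $n\le i+d<\infty$. Therefore
\[
\langle f,f'\rangle=\int\sum_{s\ge1,\,t\ge n}f_s(x)f'_t(\theta x)\,p_x(s+t-1)\,\nu(dx).
\]
As $\Lambda_x$ is nonincreasing, $p_x(s+t-1)\le\kappa\sqrt{\Lambda_x(s)\Lambda_x(t)}/(s+t-1)$. By Hilbert's inequality, the matrix $(1/(s+t-1))_{s,t\ge1}$ has norm $\pi$ on $\ell^2$. Hence $|\langle f,f'\rangle|\le\pi\kappa\|f\|\|f'\|$.
\end{proof}

We now choose the lags. By the assumption on $R$ and its monotonicity, there are integers $J_m\ge2$ with $J_{m+1}>2J_m$ and numbers $\lambda_m>0$ such that
\[
\kappa_m:=\frac{\lambda_m}{\log J_m}\le\min\Bigl\{\frac12,\frac{R(2^{J_m})}{\pi}\Bigr\}\quad\text{and}\quad\kappa_m\to0.
\]
We can take $\lambda_m$ equal to a constant $\lambda\le R(1)$ if $\alpha<2$, and $\lambda_m\to\infty$ if $\alpha=2$. Let $\J$ be the set of integers in $\bigcup_m(J_m/2,J_m]$, so that $\sum_{j\in\J}j^{-1/2}=\infty$. In the rest of this section the index $j$ ranges over $\J$.

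Put $u_j=[2^jj^{-1/2}]$ and $v_j=[2^jj^{-1/4}]$. For $j\in(J_m/2,J_m]$, let $q_j$ be the law on $\{u_j,\dots,v_j\}\cup\{\infty\}$ determined by
\[
q_j(d)=\frac{\kappa_m}{d}\,q_j(\{d,d+1,\dots,\infty\}),\quad u_j\le d\le v_j.
\]
Its mass at infinity is $\chi_j=\prod_{d=u_j}^{v_j}(1-\kappa_m/d)$, and
\begin{equation}\label{e:chi}
-\log\chi_j\sim\tfrac14\kappa_m\log j\sim\tfrac14\lambda_m\quad\text{as }j\to\infty.
\end{equation}
Thus $\chi_j\to\chi$, where $\chi=e^{-\lambda/4}$ if $\alpha<2$ and $\chi=0$ if $\alpha=2$.

\emph{The case $\alpha<2$.} Take $\theta=1$, $b_n=n^{1/\alpha}$, and $\nu(dx)=\alpha|x|^{-\alpha-1}I(|x|\ge1)\,dx$. Let $p_x=q_j$ on $B_j=\{x\colon2^j\le|x|^\alpha<2^{j+1}\}$. For the remaining $x$, let $p_x(\infty)=\chi$ and $p_x(1)=1-\chi$.

\emph{The case $\alpha=2$.} Take $\theta=-1$. For integers $h\ge0$ put $\ell_h=\prod_{j<h}(1+\chi_j)$, and let $b_n^2=n\ell_h$ for $2^h\le n<2^{h+1}$. Let $B_j=\{-b_{2^j},b_{2^j}\}$ and $p_x=q_j$ on $B_j$. Let $\nu$ be the symmetric measure on $\bigcup_jB_j$ with $\nu(B_j)=2^{-j}$.

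In both cases $b_n$ is regularly varying with index $1/\alpha$, $\nu(B_j)=2^{-j}$, and $|x|\ge b_{2^j}$ on $B_j$. A point $(i,x,d)$ will be said to have \emph{order $j$} if $x\in B_j$ and $d<\infty$.

\begin{lemma}\label{l:limit}
In both cases \eqref{e:clt} holds with $c_n=0$, and the variables $b_n^{-1}\max_{1\le k\le n}|S_k|$ are tight. If $\alpha<2$, then $b_n^{-1}S_{[nt]}\overset{M_1}{\Longrightarrow}X(t)$.
\end{lemma}

\begin{proof}
Write $S_k=S^0_k+S^1_k+\theta S^2_k$. Here $S_k^0$ and $S_k^1$ are the sums of $x$ over the points with $i\in[1,k]$ and with $d=\infty$ and $d<\infty$, respectively, and $S_k^2$ is the sum over the points with $i+d\in[1,k]$. Each of the three is a random walk with symmetric compound Poisson steps. The walks $S^1$ and $S^2$ have the same law, and $S^0$ is independent of this pair.

We first show that
\begin{equation}\label{e:diff}
(S^1_n-S^2_n)/b_n\to0\quad\text{in probability}.
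\end{equation}
A point with $d<\infty$ contributes to this difference only if exactly one of $i$ and $i+d$ lies in $[1,n]$. For points of order $j$, the mean number of such contributions is at most $2^{1-j}\min\{n,v_j\}$. For every $\eps>0$,
\begin{equation}\label{e:large}
\sum_{j\colon2^j>\eps n}2^{1-j}\min\{n,v_j\}\le2\sum_{j\colon2^j>\eps n}(n2^{-j})^{1/2}j^{-1/8}\to0.
\end{equation}
If $\alpha<2$, then \eqref{e:large} disposes of the points with $|x|>\eps b_n$, apart from those with lag one, whose mean number of contributions is $O(1/n)$. The points with $|x|\le\eps b_n$ contribute to each of $S_n^1$ and $S_n^2$ a centered variable with variance at most $C\eps^{2-\alpha}b_n^2$. If $\alpha=2$, then \eqref{e:large} disposes of the orders with $2^j>n$. The other orders contribute to the difference a centered variable with variance at most $2\sum_{2^j\le n}v_j\ell_j=o(b_n^2)$. This proves \eqref{e:diff}.

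Let $\alpha<2$. Since $p_x(\infty)\to\chi\in(0,1)$ as $|x|\to\infty$, the three walks, normalized by $b_n$, converge in the $J_1$ topology to symmetric $\alpha$-stable L\'evy processes \citep{sk57}. By \eqref{e:diff}, they converge jointly, in the product topology, to $(X^0,X^1,X^1)$ with $X^0$ and $X^1$ independent. Addition is $M_1$ continuous at pairs of paths that have no simultaneous jumps of opposite signs \citep[Theorem~12.7.3]{wh02}. As in \cite{tk10a}, this gives $M_1$ convergence to $X=X^0+2X^1$. The other two assertions follow.

Let $\alpha=2$ and $2^h\le n<2^{h+1}$. By \eqref{e:chi}, $\chi_j\ge j^{-1/2}$ for large $j$, so $\ell_h\to\infty$. The sets $B_j$ with $j\ge h$ contribute to $S_n^0$ with probability at most $n\sum_{j\ge h}\chi_j2^{-j}\to0$. The rest of $S_n^0$ is a symmetric compound Poisson variable whose variance and fourth cumulant are
\[
n\sum_{j<h}\chi_j\ell_j=n(\ell_h-1)\sim b_n^2\qquad\text{and}\qquad n\sum_{j<h}\chi_j2^j\ell_j^2=o(b_n^4).
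\]
Hence $S_n^0/b_n$ is asymptotically standard normal, and \eqref{e:diff} gives \eqref{e:clt}. By L\'evy's inequality, the variables $b_n^{-1}\max_{k\le n}|S_k^0|$ are tight.

It remains to bound $\max_{k\le n}|S^1_k-S^2_k|$. Fix an integer $L\ge1$. The orders $j>h+L$ affect this maximum with probability at most $2^{2-L}$. For $j\le h+L$, cover $(-2^j,n]$ by at most $C2^{h+L-j}$ consecutive blocks of $2^j$ integers. Let $K_j$ be the largest number of points of order $j$ whose first coordinates lie in the same block. The block counts are Poisson with mean at most one, so their fourth moments give $\E K_j\le C2^{(h+L-j)/4}$. A point with $d<\infty$ contributes $x(I(i\le k<i+d)-I(i\le0<i+d))$ to $S^1_k-S^2_k$, and $d\le2^j$ for order $j$. The orders $j\le h+L$ therefore contribute at most $4\sum_{j\le h+L}b_{2^j}K_j$ to the maximum. Since $b_{2^j}\le2^{-(h+L-j)/2}b_{2^{h+L}}$, this bound has mean $O(b_n)$ for fixed $L$. Tightness follows.
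\end{proof}

The idea of the next lemma is that an admissible set has to avoid most of the intervals $[i,i+d)$ of each large order, while these intervals cover every integer infinitely often.

\begin{lemma}\label{l:no}
In both cases, no stationary set $V$ with $\Pr(0\in V)>0$ is admissible.
\end{lemma}

\begin{proof}
Admissibility depends only on the joint law of $\{Z_k\}$ and $V$. We may thus take $V$ and $\Pi$ to be conditionally independent given $\{Z_k\}$, which makes them jointly stationary. Call a point $(i,x,d)$ \emph{hit} if $V\cap[i,i+d)\ne\emptyset$. Let $y_j$ be the mean number of hit points of order $j$ with $i=0$, and put
\[
\Phi_j=\sum_{(i,x,d)\text{ of order }j}\frac{u_j}{d}\,I(i\le0<i+d).
\]
The $\Phi_j$ are independent, $\E\Phi_j=u_j2^{-j}(1-\chi_j)$, and $\mathrm{var}\,\Phi_j\le\E\Phi_j$ because $u_j\le d$. Since $\sum_j\E\Phi_j=\infty$, the ratio $\sum_{j\le J}\Phi_j/\sum_{j\le J}\E\Phi_j$ tends to one in $L^2$ as $J\to\infty$. Hence
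\[
\frac{\sum_{j\le J}\E(\Phi_jI(0\in V))}{\sum_{j\le J}\E\Phi_j}\to\Pr(0\in V).
\]
On the other hand, stationarity gives
\[
\E(\Phi_jI(0\in V))=\E\sum_{(0,x,d)\text{ of order }j}\frac{u_j}{d}\,\#\bigl(V\cap[0,d)\bigr)\le u_jy_j.
\]
It follows that $2^jy_j\ge c:=(1-\chi)\Pr(0\in V)/2$ for infinitely many $j$.

For such $j$ let $n=2^j$, and let $H$ be the number of hit points of order $j$ with $i\in(n,2n]$. Then $\E H\ge c$. Also $\E H^2\le2$, since $H$ is bounded by a Poisson variable with mean at most one. Thus $\Pr(H\ge1)\ge c^2/2$.

Fix $\delta\in(0,1)$. Call a point of order $j$ with $i\in(n,2n]$ \emph{disturbed} if the partial sums formed from all the other points oscillate by more than $b_n/2$ on $[i-\delta n,i+\delta n]$. By the Mecke formula, the mean number of disturbed points is at most
\[
\Pr\Bigl(\max_{1\le k\le2\delta n}|S_k|>b_n/4\Bigr).
\]
By Lemma~\ref{l:limit} and regular variation, this is less than $c^2/8$ if $\delta$ is small and $n$ is large.

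Suppose that one of these points is hit and is not disturbed. Then $V\ne\emptyset$ and $d\le v_j=o(n)$. By \eqref{e:gaps}, outside an event whose probability tends to zero, there are $s,t,u\in V$ with
\[
i-\delta n\le s<i\le t<i+d\le u\le i+\delta n.
\]
Both $|S_t-S_s|$ and $|S_u-S_t|$ are then at least $|x|-b_n/2\ge b_n/2$. Consequently,
\[
\limsup_{n\to\infty}\Pr\bigl(\omega_n(V,2\delta,3)\ge1/2\bigr)\ge c^2/4
\]
for all small $\delta$, and $V$ is not admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
For $j\in(J_m/2,J_m]$, the law $q_j$ can charge a finite $d\ge n$ only if $n\le2^{J_m}$. In that case $\pi\kappa_m\le R(2^{J_m})\le R(n)$. The additional lag one, present when $\alpha<2$, matters only for $n=1$, and $\pi(1-\chi)\le\pi\lambda/4\le R(1)$. Lemma~\ref{l:hilb} therefore gives $\rho(n)\le R(n)$ for all $n$. It also gives $\rho(n)\to0$, because $\kappa_m\to0$.

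The variable $Z_1$ is compound Poisson with L\'evy measure $(2-p_x(\infty))\nu(dx)$. This implies the assertions about its moments and tails. Property (ii) and the $M_1$ convergence are contained in Lemma~\ref{l:limit}. If some coboundary gave $J_1$ convergence, then $\{k\colon|g_k|\le K\}$ would be admissible for every $K$, by Lemma~\ref{l:red}(ii). For large $K$ this contradicts Lemma~\ref{l:no}.
\end{proof}

\section{Final remarks}

In case (a), mixing served only to provide ergodicity, the finite dimensional limits, and the conditional tightness \eqref{e:q}. We therefore have the following version without mixing. Its second part shows that, for $\alpha<2$, the corrected variables have the tails that i.i.d.\ innovations would have, whatever the law of $Z_1$.

\begin{theorem}\label{t:q}
Let $\{Z_j\colon j\in\Z\}$ be strictly stationary and ergodic, and let \eqref{e:bc} and \eqref{e:q} hold. Suppose that the finite dimensional distributions of $b_n^{-1}\sum_{j=1}^{[nt]}(Z_j-c_n)$ converge to those of an $\alpha$-stable L\'evy process $X$. Then the conclusion of Theorem~\ref{t:main} holds. If $\alpha<2$, $c_n=0$, and $\nu_X$ is the L\'evy measure of $X$, then $g$ can be chosen so that, in addition,
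\[
n\Pr(\xi_1>xb_n)\to\nu_X((x,\infty))\quad\text{and}\quad n\Pr(\xi_1<-xb_n)\to\nu_X((-\infty,-x))\quad\text{for all }x>0.
\]
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{l:quenched} and Lemma~\ref{l:red}(i). If $c_n=0$, then \eqref{e:g} gives $\xi_k=S_{\tau_k}-S_{\tau_{k-1}}$. We use the notation of the proof of Lemma~\ref{l:quenched} with $\eps=x/4$ and $T=1$. Every $k\in[1,n]$ with $|\xi_k|>xb_n$ is one of the $\sigma_i$, so there are at most $\Gamma_n$ such $k$. By \eqref{e:ott}, for large $n$, $\Pr(\Gamma_n>L)$ is at most the probability that $L$ tosses of a fair coin show no more than $1/\delta_0$ heads. Thus the $\Gamma_n$ are uniformly integrable. By \eqref{e:j1}, the number of $k\in[1,n]$ with $\xi_k>xb_n$ converges in distribution to the number of jumps of $X$ in $[0,1]$ that exceed $x$. Hence the means converge. The left tail is treated in the same way.
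\end{proof}

\cite{mz15} pass from a functional limit theorem for a first return map to $M_1$ convergence for the original system, under a monotonicity condition on the excursions. In the setting of Theorem~\ref{t:main}, with $c_n=0$, a first return map with a functional limit theorem always exists. Indeed, if $t_k$ is the $k$th positive element of $V_G$ and $t_0=0$, then $t_k/k\to1/\Pr(G)$ a.s. A random change of time in \eqref{e:j1} \citep[Theorem~13.2.2]{wh02} then gives $b_n^{-1}S_{t_{[ns]}}\overset{J_1}{\Longrightarrow}X(s/\Pr(G))$.

Theorems~\ref{t:main} and~\ref{t:sharp} decide every monotone $\rho$-mixing rate when $\alpha<2$. When $\alpha=2$ they leave open the rates with $0<\limsup_nR(n)\log\log n<\infty$. Our example for $\alpha=2$ has infinite variance, and we do not know whether there is one with finite variance.

\begin{thebibliography}{99}

\bibitem[Aldous(1978)]{al78}
Aldous, D., 1978. Stopping times and tightness. Ann. Probab. 6, 335--340.

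\bibitem[Avram and Taqqu(1992)]{at92}
Avram, F., Taqqu, M.S., 1992. Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. Ann. Probab. 20, 483--503.

\bibitem[Balan et~al.(2016)]{bjl16}
Balan, R., Jakubowski, A., Louhichi, S., 2016. Functional convergence of linear processes with heavy-tailed innovations. J. Theoret. Probab. 29, 491--526.

\bibitem[Basrak and Krizmani\'c(2014)]{bk14}
Basrak, B., Krizmani\'c, D., 2014. A limit theorem for moving averages in the $\alpha$-stable domain of attraction. Stochastic Process. Appl. 124, 1070--1083.

\bibitem[Basrak et~al.(2012)]{bks12}
Basrak, B., Krizmani\'c, D., Segers, J., 2012. A functional limit theorem for dependent sequences with infinite variance stable limits. Ann. Probab. 40, 2008--2033.

\bibitem[Basrak et~al.(2018)]{bps18}
Basrak, B., Planini\'c, H., Soulier, P., 2018. An invariance principle for sums and record times of regularly varying stationary sequences. Probab. Theory Related Fields 172, 869--914.

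\bibitem[Billingsley(1968)]{bi68}
Billingsley, P., 1968. Convergence of Probability Measures. Wiley, New York.

\bibitem[Giraudo and Voln\'y(2014)]{gv14}
Giraudo, D., Voln\'y, D., 2014. A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle. Stochastic Process. Appl. 124, 3769--3781.

\bibitem[Gordin(1969)]{go69}
Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174--1176.

\bibitem[Herrndorf(1983)]{he83}
Herrndorf, N., 1983. The invariance principle for $\varphi$-mixing sequences. Z. Wahrsch. Verw. Gebiete 63, 97--108.

\bibitem[Kolmogorov and Rozanov(1960)]{kr60}
Kolmogorov, A.N., Rozanov, Yu.A., 1960. On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208.

\bibitem[Krizmani\'c(2020)]{kr20}
Krizmani\'c, D., 2020. A functional limit theorem for moving averages with weakly dependent heavy-tailed innovations. arXiv:2008.01592.

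\bibitem[Last and Penrose(2011)]{lp11}
Last, G., Penrose, M.D., 2011. Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab. Theory Related Fields 150, 663--690.

\bibitem[Melbourne and Zweim\"uller(2015)]{mz15}
Melbourne, I., Zweim\"uller, R., 2015. Weak convergence to stable L\'evy processes for nonuniformly hyperbolic dynamical systems. Ann. Inst. H. Poincar\'e Probab. Statist. 51, 545--556.

\bibitem[Peligrad and Utev(2005)]{pu05}
Peligrad, M., Utev, S., 2005. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. 33, 798--815.

\bibitem[Phillips and Solo(1992)]{ps92}
Phillips, P.C.B., Solo, V., 1992. Asymptotics for linear processes. Ann. Statist. 20, 971--1001.

\bibitem[Skorohod(1957)]{sk57}
Skorohod, A.V., 1957. Limit theorems for stochastic processes with independent increments. Theory Probab. Appl. 2, 138--171.

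\bibitem[Tyran-Kami\'nska(2010a)]{tk10a}
Tyran-Kami\'nska, M., 2010a. Functional limit theorems for linear processes in the domain of attraction of stable laws. Statist. Probab. Lett. 80, 975--981.

\bibitem[Tyran-Kami\'nska(2010b)]{tk10b}
Tyran-Kami\'nska, M., 2010b. Convergence to L\'evy stable processes under some weak dependence conditions. Stochastic Process. Appl. 120, 1629--1650.

\bibitem[Voln\'y and Samek(2000)]{vs00}
Voln\'y, D., Samek, P., 2000. On the invariance principle and the law of iterated logarithm for stationary processes. In: Mathematical Physics and Stochastic Analysis (Lisbon, 1998). World Scientific, River Edge, NJ, pp. 424--438.

\bibitem[Whitt(2002)]{wh02}
Whitt, W., 2002. Stochastic-Process Limits. Springer, New York.

\end{thebibliography}

\end{document}
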